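\documentclass[12pt,twoside]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\mtp}{{\rm MTP}_{2}}
\newcommand{\eps}{\varepsilon}

\title[Conditionally increasing elliptical distributions]{Conditionally increasing elliptical distributions and their distance to the Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

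\begin{document}

\begin{abstract}
Rossell and Zwiernik characterized the smooth elliptical densities that are multivariate totally positive of order two ($\mtp$), and showed that only the Gaussian generator is compatible with this property in every dimension. We treat the larger class of conditionally increasing (CI) distributions, with no assumption on densities, smoothness or moments. We characterize the CI elliptical distributions through a single constant attached to the generator. We then determine how far from Gaussian they can be when the generator may change with the dimension $d$. The largest Kullback--Leibler divergence from the Gaussian family is asymptotic to $c_*d^{-3/2}$, where $c_*=\frac{2}{9\pi}(\sqrt\pi-\Gamma(5/4)^2)$. Under $\mtp$ it is asymptotic to $d^{-2}/4$. No such convergence holds for associated distributions. As an illustration, the bivariate Laplace distribution is CI exactly when its correlation is at least $1/\sqrt2$.
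\end{abstract}

\maketitle

\section{Introduction}

Positive dependence is a common constraint in graphical modelling \citep{fallat,lauritzen}. Two of its standard forms are multivariate total positivity of order two ($\mtp$) and the weaker property of being conditionally increasing (CI). For a Gaussian vector both amount to nonnegative partial correlations \citep{muller}. For the elliptical family, which is often used when Gaussianity is in doubt, they also restrict the shape of the distribution. This paper determines how strong that restriction is.

\begin{defn}\label{def:ell}
Let $d\ge2$, $\mu\in\R^d$, and let $\Sigma$ be positive definite. We write $X\sim E(\mu,\Sigma)$, and call $X$ elliptical, if $X=\mu+\xi\,\Sigma^{1/2}U$ in distribution, where $U$ is uniform on the unit sphere, $\xi\ge0$ is independent of $U$, and $\PP(\xi=0)<1$.
\end{defn}

Put $V=\{1,\dots,d\}$ and $K=\Sigma^{-1}$. We denote the \emph{partial} correlations by $\rho_{ij}=-K_{ij}/\sqrt{K_{ii}K_{jj}}$ and their minimum over $i\ne j$ by $\rho_*$. If $X$ has a density, it is proportional to $\varphi((x-\mu)^TK(x-\mu))$ for a function $\varphi$ called the generator. We write $\psi=-2\log\varphi$, so that Gaussian distributions correspond to affine $\psi$.

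The closest earlier work is \citet{rz}, which extends a bivariate result of \citet{abdous}. For twice differentiable densities with $\psi'>0$ on $(0,\infty)$ and $\rho_*\geq 0$, their Theorem~4.16 says that $X$ is $\mtp$ if and only if
\begin{equation}\label{eq:rz}
-\frac{\rho_*}{1+\rho_*}\;\le\;\frac{t\psi''(t)}{\psi'(t)}\;\le\;\frac{\rho_*}{1-\rho_*}\qquad\text{for all }t>0.
\end{equation}
Their Theorem~4.19 deduces that the middle term must lie between $-1/d$ and $1/(d-2)$. Hence a \emph{fixed} smooth generator that gives $\mtp$ distributions in all dimensions is Gaussian. For the CI property they prove two impossibility results: a CI elliptical distribution with a zero partial correlation is Gaussian (Theorem~4.8), and no t-distribution is CI (Proposition~4.9). \citet{ansari} survey both properties for bivariate copula families, including elliptical ones. We know of no earlier characterization of CI elliptical distributions, and of no bound on the distance to the Gaussian under either property.

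Our first contribution is such a characterization (Theorem~\ref{th:char}). A CI elliptical distribution automatically has a continuous positive generator. To this generator we attach a constant $L(\varphi)$, the Lipschitz constant of certain conditional quantiles, and CI is equivalent to
$$L(\varphi)\;\le\;\rho_*\big/\sqrt{1-\rho_*^2}.$$
In particular $\varphi$ gives a CI distribution in dimension $d$, for some $\Sigma$, if and only if $L(\varphi)<1/\sqrt{d(d-2)}$.

Our main contribution concerns
$$
D(X)\;=\;\inf\{\KL(X\,\|\,N):\ N\text{ a Gaussian distribution on }\R^d\},
$$
where $\KL$ is the Kullback--Leibler divergence. Theorem~\ref{th:sharp} gives the following.
\begin{quote}
As $d\to\infty$, the supremum of $D(X)$ over all $d$-dimensional CI elliptical distributions is $(c_*+o(1))\,d^{-3/2}$, where
$$c_*=\frac{2}{9\pi}\big(\sqrt\pi-\Gamma(5/4)^2\big)\approx0.0673.$$
The supremum over the $\mtp$ ones is $(\frac14+o(1))\,d^{-2}$.
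\end{quote}
Thus the conclusion of \citet{rz} holds under a weaker hypothesis, uniformly over generators, and for the whole joint distribution with an exact rate. The two rates differ because $\mtp$ is a Lipschitz condition on $\log\psi'$ as a function of $\log t$, whereas CI behaves like a H\"older condition of order $1/2$. An upper bound holds even if only one variable is conditionally increasing in one other variable (Theorem~\ref{th:bound}). On the other hand, CI cannot be relaxed to association (Example~\ref{ex:cis}).

Section~\ref{sec:ell} describes the conditional quantiles of elliptical distributions. Section~\ref{sec:pos} characterizes the CI property, Section~\ref{sec:dist} studies the distance to the Gaussian, and Section~\ref{sec:ex} gives examples.

Throughout, $X_{(i)}$ is $X$ without its $i$th coordinate, and $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$. The letters $c,C$ denote positive absolute constants that may change from line to line. We put $\kappa(\rho)=\rho/\sqrt{1-\rho^2}$.

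\section{Elliptical distributions}\label{sec:ell}

The properties that we study are unchanged by translations and by positive rescaling of coordinates. So we assume in proofs that $\mu=0$ and $K_{ii}=1$ for all $i$. For background see \citet{fang}.

\subsection{Conditional distributions}

Let $T=X^TKX$, let $r_\infty\in(0,\infty]$ be the essential supremum of $\sqrt T$, and define a measure on $(0,\infty)$ by
$$G(dt)=t^{1-d/2}\,\PP(T\in dt).$$
It is finite on $(t,\infty)$ for each $t>0$. The vector $X$ has a density with generator $\varphi$ if and only if $\PP(T=0)=0$ and $G(dt)$ is proportional to $\varphi(t)\,dt$.

Fix $i\in V$ and equip $\R^{V\setminus\{i\}}$ with the Euclidean norm given by $\|x\|^2=x^T(K_{(i)(i)}-K_{(i)i}K_{i(i)})x$. Then
$$
\|e_j\|^2=1-\rho_{ij}^2,\qquad T=\|X_{(i)}\|^2+\Big(X_i-\sum_{j\ne i}\rho_{ij}X_j\Big)^2 .
$$
Given $T=t>0$, the ratio $\|X_{(i)}\|^2/t$ has the ${\rm Beta}(\frac{d-1}2,\frac12)$ distribution. So on $\{T>0\}$ the law of $(\|X_{(i)}\|,T)$ is proportional to $r^{d-2}(t-r^2)^{-1/2}\indic_{\{t>r^2\}}\,dr\,G(dt)$. On that event $X_{(i)}$ therefore has a density proportional to $A(\|x\|)$, where
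$$
A(r)=\int_{(r^2,\infty)}(t-r^2)^{-1/2}\,G(dt).
$$
We have $0<A(r)<\infty$ for almost every $r\in(0,r_\infty)$. For such $r$ let $Q_r$ be a positive random variable whose law is determined by
\begin{equation}\label{eq:Q}
\E\, g(r^2+Q_r^2)=\frac1{A(r)}\int_{(r^2,\infty)}\frac{g(t)}{\sqrt{t-r^2}}\,G(dt)\qquad\text{for all Borel }g\ge0,
\end{equation}
and let $q(r,a)$, $0<a<1$, be its left-continuous quantile function. Given $X_{(i)}=x\neq0$, the residual $X_i-\sum_{j\neq i}\rho_{ij}x_j$ is symmetric and its absolute value is distributed as $Q_{\|x\|}$. Hence the conditional quantiles of $X_i$ at the levels $(1\pm a)/2$ are
\begin{equation}\label{eq:quant}
\sum_{j\ne i}\rho_{ij}x_j\;\pm\;q(\|x\|,a).
\end{equation}

\subsection{A constant attached to the generator}

Call a generator \emph{regular} if it is continuous and strictly positive on $(0,\infty)$. In that case $Q_r$ is defined for all $r>0$, it has the density
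$$k_r(u)=2\varphi(r^2+u^2)/A(r),\qquad u>0,$$
and $q(r,a)$ is continuous in $r$.

\begin{defn}
For a regular generator $\varphi$ let
$$
L(\varphi)=\sup_{0<a<1}\ \sup_{0<r<r'}\ \frac{|q(r',a)-q(r,a)|}{r'-r}\;\in\;[0,\infty].
$$
\end{defn}

This constant does not involve $d$ or $\Sigma$. It is unchanged if $\varphi$ or its argument is multiplied by a positive number. For smooth generators it can be computed as follows.

\begin{prop}\label{prop:L}
Let $\varphi$ be regular and continuously differentiable, with $\varphi(t)+|\varphi'(t)|=O(1/t)$ as $t\to\infty$.
\begin{enumerate}
\item[(i)] With $u=q(r,a)$,
\begin{equation}\label{eq:dq}
\partial_rq(r,a)=-\frac{r}{k_r(u)}\cov\big(\psi'(r^2+Q_r^2),\indic_{\{Q_r>u\}}\big).
\end{equation}
So $L(\varphi)$ is the supremum over $r,u>0$ of the absolute value of the right-hand side.
\item[(ii)] If $\psi'>0$ and $|\psi'(s)/\psi'(t)-1|\le\kappa\sqrt{t/s-1}$ for all $s<t$, then $L(\varphi)\le\kappa$.
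\item[(iii)] If $\psi'>0$ and $|\log\psi'(t)-\log\psi'(s)|\le\rho\sqrt{\log(t/s)}$ for all $s<t$, where $0\le\rho<1$, then $L(\varphi)\le\kappa(\rho)$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\beta(w)=\psi'(r^2+w^2)$. Since $\partial_r\varphi(r^2+w^2)=-r\beta(w)\varphi(r^2+w^2)$, differentiation under the integral gives $\partial_r\PP(Q_r>u)=-r\cov(\beta(Q_r),\indic_{\{Q_r>u\}})$. Implicit differentiation of $\PP(Q_r>q)=1-a$ proves (i).

The covariance equals $\int_u^\infty\!\int_0^u(\beta(w)-\beta(w'))k_r(w')k_r(w)\,dw'\,dw$. Under the hypothesis of (ii) we have $|\beta(w)-\beta(w')|\le\kappa w\beta(w)/r$ for $w'<w$. Also $w\beta(w)k_r(w)=-k_r'(w)$. So the covariance is at most $\kappa k_r(u)/r$ in absolute value, which proves (ii).

For (iii) let $x=\sqrt{\log(t/s)}$. The bounds $1\le\sinh(b)/b\le e^{b^2/6}$ give
$$
\frac{|\psi'(s)/\psi'(t)-1|}{\sqrt{t/s-1}}\le\frac{e^{\rho x}-1}{\sqrt{e^{x^2}-1}}\le\rho\exp\Big(\frac{\rho x}2+\frac{x^2}{24}-\frac{x^2}4\Big)\le\rho\, e^{3\rho^2/10}\le\kappa(\rho),
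$$
and (ii) applies.
\end{proof}

\section{Positive dependence in elliptical distributions}\label{sec:pos}

\subsection{Positive dependence}

\begin{defn}
A random vector $W$ is $\mtp$ if it has a density $p$ with $p(w)p(w')\le p(w\wedge w')p(w\vee w')$ for all $w,w'$, where $\wedge$ and $\vee$ act coordinatewise.

It is CI if the following holds for all $i\in V$ and $S\subseteq V\setminus\{i\}$. For $w\le w'$ outside a null set of the law of $W_S$, the conditional law of $W_i$ given $W_S=w$ is stochastically smaller than the one given $W_S=w'$.

If this is required only for one index $i$, for $S=V\setminus\{i\}$, and for $w,w'$ that differ only in coordinate $j$, we say that $W_i$ is \emph{conditionally increasing in} $W_j$.
\end{defn}

Every $\mtp$ vector is CI \citep[Theorem~3.3]{muller}.

\subsection{Monotonicity forces a regular generator}

In the next two lemmas $X\sim E(\mu,\Sigma)$, the variable $X_i$ is conditionally increasing in $X_j$, and $\kappa=\kappa(\rho_{ij})$.

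\begin{lem}\label{lem:lip}
We have $\rho_{ij}\ge0$ and $r_\infty=\infty$. There is a set $\cR$ of full Lebesgue measure in $(0,\infty)$ such that
\begin{equation}\label{eq:lip}
|q(r',a)-q(r,a)|\le\kappa|r'-r|\qquad\text{for all }r,r'\in\cR,\ a\in(0,1).
\end{equation}
\end{lem}

\begin{proof}
In the ball $\mathcal B=\{\|x\|<r_\infty\}$, null sets for $X_{(i)}$ are Lebesgue null. Fix $a\in(0,1)$ and $b>0$. Both functions in \eqref{eq:quant} are at least as large at $x+be_j$ as at $x$, for almost every $x$ such that the two points lie in $\mathcal B$. Hence $\rho_{ij}\ge0$, and for $y=be_j$
$$
|q(\|x+y\|,a)-q(\|x\|,a)|\le\rho_{ij}b=\kappa\|y\|\qquad\text{for a.e. }x\in\mathcal B\cap(\mathcal B-y).
$$
The linear isometries of $\|\cdot\|$ preserve Lebesgue measure and act transitively on spheres. So the bound $\kappa\|y\|$ holds for every $y$. By mollification, $x\mapsto q(\|x\|,a)$ then agrees almost everywhere on $\mathcal B$ with a $\kappa$-Lipschitz function, which is radial. Using rational $a$ and left continuity, we get \eqref{eq:lip} on a set $\cR$ of full measure in $(0,r_\infty)$.

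If $r_\infty<\infty$, then $\sup_aq(r,a)=\sqrt{r_\infty^2-r^2}$. This function is not Lipschitz on $\cR$, so $r_\infty=\infty$.
\end{proof}

For a given $r>0$ write $u=u(t)=\sqrt{t-r^2}$ and $J_r=\{t>r^2:\kappa u(t)<r\}$.

\begin{lem}\label{lem:reg}
The measure $G$ has a density $\varphi$ that is regular and satisfies $L(\varphi)\le\kappa$. For almost every $r$ there are a number $\lambda$, a Borel function $v$ with $|v|\le\kappa$, and a positive, locally absolutely continuous function $F$ on $J_r$ such that
\begin{equation}\label{eq:ode}
\varphi=\frac{F}{2(r+uv)},\qquad F'=-\Big(\lambda-\frac vu\Big)\varphi\qquad\text{a.e. on }J_r .
\end{equation}
\end{lem}

\begin{proof}
Extend each $q(\cdot,a)$ from $\cR$ by continuity. Realize all the variables $Q_r$ as $q(r,P)$, with a single $P$ uniform on $(0,1)$. By Fubini's theorem, for almost every $r\in\cR$ the derivative $\dot Q_r=\partial_rq(r,P)$ exists almost surely. Call these values of $r$ good, and fix one. Let $v(t)=\E(\dot Q_r\mid r^2+Q_r^2=t)$, in a version with $|v|\le\kappa$.

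Let $\chi$ be continuous with compact support in $(r^2,\infty)$, and let $\omega(t)=\int_0^t\chi$. By \eqref{eq:Q}, for $r'\in\cR$ near $r$,
$$
\E\big[Q_{r'}\,\omega(r'^2+Q_{r'}^2)\big]=\frac1{A(r')}\int\omega\,dG .
$$
The map $(r',w)\mapsto w\,\omega(r'^2+w^2)$ has a bounded continuous gradient. So the left side is differentiable at $r'=r$, by dominated convergence. Taking $\chi\ge0$, $\chi\not\equiv0$, shows that $1/A$ has a derivative at $r$ along $\cR$. Denote it by $\lambda/A(r)$. For general $\chi$, differentiating and using \eqref{eq:Q} again gives
$$
\int\Big(\frac vu\,\omega+2(r+uv)\chi\Big)dG=\lambda\int\omega\,dG .
$$
By Fubini's theorem this is the following identity of measures on $(r^2,\infty)$:
$$
2(r+uv)\,G(dt)=F(t)\,dt,\qquad F(t):=\int_{(t,\infty)}\Big(\lambda-\frac vu\Big)dG .
$$
The function $F$ is bounded because $A(r)<\infty$. On $J_r$ we have $r+uv\ge r-\kappa u>0$, and the intervals $J_r$ with $r$ good cover $(0,\infty)$. So $G$ has a locally bounded density $\varphi$, the function $F$ is locally absolutely continuous and nonnegative on $J_r$, and \eqref{eq:ode} holds.

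Fix $t_0>0$. We can choose a good $r$ such that $t_0\in J_r$ and $\delta=\kappa u(t_0)/r$ is arbitrarily small. By \eqref{eq:ode}, the essential lower and upper limits of $\varphi$ at $t_0$ lie between the two numbers $F(t_0)/(2r(1\pm\delta))$. The upper limit is thus finite and at most $(1+\delta)/(1-\delta)$ times the lower one. So the two coincide, and $\varphi$ has a continuous version. On $J_r$ this version has the same zeros as $F$.

By \eqref{eq:ode}, $F$ solves a homogeneous linear differential equation with a locally bounded coefficient on $J_r$. So it vanishes either everywhere or nowhere on $J_r$. The zero set of $\varphi$ is therefore open and closed in $(0,\infty)$, and it is empty since $G\ne0$. Finally, \eqref{eq:lip} and continuity give $L(\varphi)\le\kappa$.
\end{proof}

\subsection{Characterisation of CI elliptical distributions}

\begin{thm}\label{th:char}
A vector $X\sim E(\mu,\Sigma)$ is CI if and only if it has a density with a regular generator $\varphi$ and
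\begin{equation}\label{eq:char}
L(\varphi)\;\le\;\frac{\rho_*}{\sqrt{1-\rho_*^2}}.
\end{equation}
Given a regular generator $\varphi$ of $d$-dimensional densities, there is a matrix $\Sigma$ for which the distribution is CI if and only if $L(\varphi)<1/\sqrt{d(d-2)}$. For $d=2$ this means $L(\varphi)<\infty$.
\end{thm}

\begin{proof}
Suppose that $X$ is CI. By Lemma~\ref{lem:reg}, applied to a pair with $\rho_{ij}=\rho_*$, we only need to exclude an atom at $0$. If there were one, $\{X_{(i)}=0\}$ would have positive probability and the conditional law of $X_i$ on this event would be the point mass at $0$. For almost every $x\ge0$ the conditional law given $X_{(i)}=x$ would have to dominate it. This is impossible, because $r_\infty=\infty$ makes the support of that law unbounded below.

Conversely, suppose that \eqref{eq:char} holds, so that in particular $\rho_*\ge0$. Since $L(\varphi)\|e_j\|\le\rho_{ij}$, the functions \eqref{eq:quant} are nondecreasing in every coordinate, for every $i$. To pass to smaller conditioning sets we use the coupling idea of \citet{holley}.

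Let $\emptyset\ne S\subsetneq V$, and let $x_S\le x_S'$ be nonzero points at which the marginal density is finite. Run two systematic-scan Gibbs samplers on $\R^{V\setminus S}$, for the conditional laws given $x_S$ and given $x_S'$. Start them at the same point. Perform each update by formula \eqref{eq:quant}, with the same random sign and the same uniform level $a$ in both chains. The first chain then stays below the second.

Both chains have strictly positive transition densities. So each converges in total variation to its invariant law from almost every starting point \citep[Theorem~1]{tierney}. The two conditional laws are therefore stochastically ordered, and $X$ is CI.

For the last statement, $0<\mathbf 1^TK\mathbf 1\le d-d(d-1)\rho_*$ gives
\begin{equation}\label{eq:rho}
\rho_*<\frac1{d-1},
\end{equation}
a bound also used by \citet{rz}. Every $\rho_*\in[0,\frac1{d-1})$ is attained by $K=(1+\rho_*)I-\rho_*\mathbf 1\mathbf 1^T$. It remains to note that $\kappa(\frac1{d-1})=1/\sqrt{d(d-2)}$.
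\end{proof}

\section{Distance to the Gaussian}\label{sec:dist}

We first state a bound that holds in each dimension, and then the exact asymptotics.

\begin{thm}\label{th:bound}
There are absolute constants $c,C>0$ such that the following holds for all $d\ge2$ and $X\sim E(\mu,\Sigma)$.
\begin{enumerate}
\item[(i)] Suppose that $\PP(X=\mu)=0$, that $X_i$ is conditionally increasing in $X_j$, and that $\rho_{ij}\le c\,d^{-1/4}$. Then $D(X)\le C\rho_{ij}^2\sqrt d$.
\item[(ii)] If $X$ is $\mtp$ and $\rho_*\le c$, then $D(X)\le C\rho_*^2$.
\end{enumerate}
\end{thm}

A CI vector satisfies the first two hypotheses of (i) for every pair $i\ne j$. So (i) is a stable version of Theorem~4.8 of \citet{rz}, which corresponds to $\rho_{ij}=0$.

\begin{thm}\label{th:sharp}
Let $c_*=\frac2{9\pi}(\sqrt\pi-\Gamma(5/4)^2)$. As $d\to\infty$, uniformly over the matrices $\Sigma$ with $\rho_*>0$,
\begin{align*}
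\sup\{D(X):X\sim E(\mu,\Sigma)\text{ is CI}\}&=(c_*+o(1))\,\rho_*^2\sqrt d,\\
\sup\{D(X):X\sim E(\mu,\Sigma)\text{ is }\mtp\}&=(\tfrac14+o(1))\,\rho_*^2 .
\end{align*}
If the suprema are also taken over $\Sigma$, they equal $(c_*+o(1))\,d^{-3/2}$ and $(\frac14+o(1))\,d^{-2}$.
\end{thm}

\begin{rem}
By Pinsker's inequality, every CI elliptical distribution is within $O(d^{-3/4})$ of a Gaussian in total variation. The CI property and the divergence are both invariant under strictly increasing transformations of the coordinates. So the same upper bounds hold for the distance from a CI transelliptical distribution to the distributions with a Gaussian copula.
\end{rem}

The proofs have three parts. We show that $\psi$ is locally almost affine. This reduces the computation of $D(X)$ to an extremal problem on the real line, which we then solve.

\subsection{Almost affine generators}

\begin{defn}
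Let $\alpha\in\{\frac12,1\}$ and $0\le\eta\le\frac12$. The class $\cA(\alpha,\eta)$ consists of the continuous functions $\psi$ on $(0,\infty)$ such that for each $s>0$ there is a number $\theta(s)$ with
\begin{equation}\label{eq:A}
|\psi(t')-\psi(t)-\theta(s)(t'-t)|\le\eta\Big(\frac{t'}s-1\Big)^{\alpha}\big(|\theta(s)|(t'-t)+6\big)
\end{equation}
whenever $s\le t\le t'\le4s$.
\end{defn}

The class is invariant under rescaling of the argument. Taking $t=s$ and $t'=2s$ gives $s|\theta(s)|\le2|\psi(2s)-\psi(s)|+6$. By compactness, it is therefore enough to verify \eqref{eq:A} for a dense set of $s$. For the same reason the class is closed under locally uniform limits.

\begin{lem}\label{lem:affine}
Let $X\sim E(\mu,\Sigma)$.
\begin{enumerate}
\item[(i)] In the setting of Lemma~\ref{lem:reg}, if $\kappa\le\frac14$ then $\psi\in\cA(\frac12,\frac{\kappa}{1-2\kappa})$.
\item[(ii)] If $X$ is $\mtp$ and $\rho_*\le\frac13$, then $X$ has a regular generator and $\psi\in\cA(1,\frac{\rho_*}{1-\rho_*})$.
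\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $r$ for which \eqref{eq:ode} holds, and put $s=r^2$ and $\theta(s)=\lambda/r$. Then $(s,4s]\subset J_r$. For almost all $t<t'$ in this interval,
$$
\psi(t')-\psi(t)=\int_t^{t'}\frac{\theta(s)-v/(ru)}{1+uv/r}\;+\;\Big[\,2\log(1+uv/r)\Big]_t^{t'} .
$$
Let $\delta=\kappa\sqrt{t'/s-1}\le2\kappa$. On $[t,t']$ we have $|uv/r|\le\delta$, and $\int_t^{t'}|v|/(ru)\le2\kappa u(t')/r=2\delta$. So the right side differs from $\theta(s)(t'-t)$ by at most $\frac\delta{1-\delta}(|\theta(s)|(t'-t)+2+4)$. By continuity, \eqref{eq:A} holds for all $t,t'$. The admissible values of $s$ are dense.

(ii) The vector $X$ is CI, so Theorem~\ref{th:char} gives a regular generator and $\rho_*\ge0$. For the corresponding version of the density, the $\mtp$ inequality holds for almost all pairs of points. By continuity, $x\mapsto\psi(x^TKx)$ is submodular on every box that avoids the origin.

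Dilations preserve this property. So it also holds for the smooth functions $\psi_m(t)=\int\psi(te^b)g_m(b)\,db$, where the $g_m$ are smooth probability densities whose supports shrink to $0$. As in \citet{rz}, we use the inequality $\partial_i\partial_j\,\psi_m(x^TKx)\le0$ for a pair with $\rho_{ij}=\rho_*$. At multiples of $e_i+e_j$ and of $e_i-e_j$ it reads
$$
(1-\rho_*)\,t\psi_m''\le\rho_*\psi_m',\qquad-(1+\rho_*)\,t\psi_m''\le\rho_*\psi_m' .
$$
Thus $|t\psi_m''|\le\eta|\psi_m'|$ with $\eta=\rho_*/(1-\rho_*)$. For $t\ge s$, Gronwall's inequality gives
$$|\psi_m'(t)-\psi_m'(s)|\le|\psi_m'(s)|\big((t/s)^\eta-1\big)\le\eta|\psi_m'(s)|(t/s-1).$$
So $\psi_m\in\cA(1,\eta)$ with $\theta=\psi_m'$, and we let $m\to\infty$.
\end{proof}

\subsection{Expansion of the divergence}

In this subsection $X$ has a density with $\psi\in\cA(\alpha,\eta)$, where $\eta>0$. Since $D$ is affine invariant, we take $\mu=0$ and $\Sigma=I$. Put
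$$
\eps=\eta\,(d/2)^{(1-\alpha)/2}\;\ge\;\eta,\qquad n=\frac1{e^{1/d}-1}\in\big(d-\tfrac12,\,d\big).
$$
The density $p(y)\propto\exp(\frac12(dy-\psi(e^y)))$ of $\log T$ is continuous, and $p(y+1/d)-p(y)$ integrates to zero. So this difference vanishes somewhere. After multiplying $X$ by a constant we may assume that it vanishes at $\log n$. As $ne^{1/d}=n+1$, this means that
\begin{equation}\label{eq:norm}
\psi(n+1)-\psi(n)=1 .
\end{equation}
We describe a value $t$ of $T$ by the variables
$$
y=\log(t/n),\qquad\zeta=\sqrt{d/2}\;y,\qquad\tau=\frac{t-d}{\sqrt{2d}},
$$
and we define
$$
\Delta(t)=\psi(t)-\psi(n)-(t-n),\qquad h(\zeta)=-\frac{\Delta(t)}{2\eps}.
$$
The density of $X$ with respect to $\gamma=N(0,I)$ is proportional to $e^{\eps h}$. Let $\pi_d$ be the density of $\zeta$ under $\gamma$.

\begin{lem}\label{lem:dom}
If $\eps\le c$, then $|h(\zeta)|\le C(1+\zeta^2)$ for $|y|\le4$, and
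$$
(1+|h|+|\tau|)^3\max(1,e^{\eps h})\,\pi_d(\zeta)\le Ce^{-c|\zeta|}\qquad\text{for all }\zeta\in\R .
$$
\end{lem}

\begin{proof}
\emph{The range $|y|\le\log2$.} For $s\in[n/2,n]$, apply \eqref{eq:A} to the interval $[n,n+1]$. With \eqref{eq:norm} this gives
$$|\theta(s)-1|\le C\eta\big(\log(n/s)+1/d\big)^\alpha .$$
For $t\in[n/2,2n]$, apply \eqref{eq:A} with $s=\min(t,n)$ to the interval between $t$ and $n$. We get
\begin{equation}\label{eq:bulk}
|\Delta(t)|\le C\eta\,(|y|+1/d)^\alpha(d|y|+1)\le C\eps(1+\zeta^2).
\end{equation}

\emph{Other values of $y$.} For $k\in\mathbb Z$ let $s_k=2^kn$ and $\Theta_k=s_k\theta(s_k)$. Apply \eqref{eq:A} to $[s_{k+1},s_{k+2}]$, once with $s=s_k$ and once with $s=s_{k+1}$. As $\eta$ is small, comparing the two estimates gives
$$
|\Theta_{k+1}-2\Theta_k|\le C\eta(|\Theta_k|+1).
$$
We also know that $\Theta_0=n(1+O(\eta))\ge1$. For $k\ge0$, induction gives $\Theta_k\ge1$ and $|\log\theta(s_k)|\le C\eta(k+1)$. For $k<0$, the numbers $b_k=|\Theta_k-s_k|$ satisfy $2b_k\le b_{k+1}+C\eta(b_k+d)$, and hence $b_k\le C\eta d$.

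Now apply \eqref{eq:A} with $s=s_k$ on each block $[s_k,s_{k+1}]$. The oscillation of $\Delta$ on the block is at most $C\eta d$ for $k<0$, and at most $C\eta d\,4^k$ for $k\ge0$. Summing over blocks gives
\begin{equation}\label{eq:tails}
|\Delta(t)|\le C\eta d(1+|y|)\quad(y\le0),\qquad|\Delta(t)|\le C\eta d\,e^{2y}\quad(y\ge0).
\end{equation}
For $y\ge4$ the same summation gives
\begin{equation}\label{eq:growth}
\psi(t)-\psi(n)\ge(1-\eta)e^{-C\eta y}(t-n)-C\eta y\ge\tfrac12\,ne^{3y/4}.
\end{equation}
If $\log2\le|y|\le4$, then $d\le C\zeta^2$. So \eqref{eq:bulk} and \eqref{eq:tails} prove the first claim.

\emph{Domination.} We have $\pi_d\propto e^{-\Lambda/2}$, where
\begin{equation}\label{eq:Lambda}
\Lambda=t-n-dy=n(e^y-1-y)-(d-n)y .
\end{equation}
Since $\Lambda\le C$ for $|\zeta|\le1$, it follows that $\max(1,e^{\eps h})\pi_d\le Ce^{-m/2}$ with $m=\min(\Lambda,\Lambda+\Delta)$. Let $M=1+|h|+|\tau|$. There are three cases.
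\begin{itemize}
\item If $|y|\le4$, then $\Lambda\ge c\zeta^2-2$. So $m\ge c\zeta^2-C$, and $M\le C(1+\zeta^2)$.
\item If $y\le-4$, then $\Lambda\ge\frac34d|y|$. By \eqref{eq:tails}, $m\ge\frac12d|y|$ and $M+|\zeta|\le Cd|y|$.
\item If $y\ge4$, then $dy\le\frac13ne^{3y/4}$ and $t-n\ge\frac12ne^{3y/4}$. By \eqref{eq:growth}, $m\ge\frac16ne^{3y/4}\ge c\zeta$. By \eqref{eq:tails}, $M\le Cde^{2y}\le Cm^3$.
\end{itemize}
In each case $M^3e^{-m/2}\le Ce^{-c|\zeta|}$.
\end{proof}

For a function $f$ on $\R$ of at most linear growth, let $H_f(z)=\int_0^zf$ and
$$
\mathcal V(f)=\var H_f(Z)-\cov(Z,H_f(Z))^2 .
$$
Let $\mathcal V_\alpha$ be the supremum of $\mathcal V(f)$ over the functions satisfying $|f(x)-f(x')|\le|x-x'|^\alpha$ for all $x,x'$.

\begin{prop}\label{prop:exp}
If $\eps\le c$, then $D(X)\le C\eps^2$. Along any sequence with $\alpha$ fixed, $d\to\infty$ and $\eps\to0$:
\begin{enumerate}
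\item[(i)] if $h\to H_f$ pointwise, then $D(X)/\eps^2\to\mathcal V(f)/2$;
\item[(ii)] $\limsup D(X)/\eps^2\le\mathcal V_\alpha/2$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:dom}, $\sigma^2=\E T/d$ is finite. The closest Gaussian is thus the one with the same first two moments, $N(0,\sigma^2I)$, and
$$
D(X)=\KL(X\|\gamma)-\tfrac d2(\sigma^2-1-\log\sigma^2).
$$
Expand $e^{\eps h}$ by Taylor's formula and bound the remainders by Lemma~\ref{lem:dom}. Since $\E_\gamma\tau=0$, we obtain, with absolute constants,
\begin{align*}
\KL(X\|\gamma)&=\frac{\E_\gamma(\eps he^{\eps h})}{\E_\gamma e^{\eps h}}-\log\E_\gamma e^{\eps h}=\frac{\eps^2}2\var_\gamma h+O(\eps^3),\\
\sqrt{d/2}\,(\sigma^2-1)&=\frac{\E_\gamma(\tau e^{\eps h})}{\E_\gamma e^{\eps h}}=\eps\cov_\gamma(\tau,h)+O(\eps^2).
\end{align*}
Therefore
$$
D(X)=\frac{\eps^2}2\big(\var_\gamma h-\cov_\gamma(\tau,h)^2\big)+O(\eps^3),
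$$
which is at most $C\eps^2$. For fixed $\zeta$ and $d\to\infty$ we have $\tau\to\zeta$, and $\pi_d(\zeta)\to\phi(\zeta)$ by \eqref{eq:Lambda}. Dominated convergence proves (i).

For (ii) it is now enough to show that every subsequence has a further subsequence along which $h\to H_f$, for some $f$ admissible in the definition of $\mathcal V_\alpha$. Let $z\le z'\le z''$ range over a bounded set. Let $s\le t\le t'$ be the values of $T$ that correspond to $\zeta=z,z',z''$, and put $F_d(z)=(1-\theta(s))\sqrt{d/2}/\eps$. For large $d$ we have $t'\le4s$. Dividing \eqref{eq:A} by $2\eps$ gives, uniformly,
\begin{equation}\label{eq:scaled}
|h(z'')-h(z')-F_d(z)\,\ell|\le(1+o(1))\,(z''-z)^\alpha\,|\theta(s)|\,\ell+o(1),
\end{equation}
where $\ell=(t'-t)/\sqrt{2d}=z''-z'+o(1)$.

Take $z'=z$ and $z''=z+1$. The functions $h$ are uniformly bounded on bounded sets, and $|\theta(s)|\le1+o(1)|F_d(z)|$. It follows that $F_d$ is uniformly bounded on bounded sets, and that $\theta(s)\to1$. Then \eqref{eq:scaled} gives $|h(z'')-h(z')|\le O(z''-z')+o(1)$. By the Arzel\`a--Ascoli argument, a subsequence of $h$ converges locally uniformly to a continuous function $H$ with $H(0)=0$.

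For each $z$, let $f(z)$ be a limit point of $F_d(z)$ along this subsequence. Then
$$
|H(z'')-H(z')-f(z)(z''-z')|\le(z''-z)^\alpha(z''-z')\qquad(z\le z'\le z'').
$$
Taking $z'=z$ shows that $f$ is the right derivative of $H$. Dividing by $z''-z'$ and letting $z''\downarrow z'$ gives $|f(z')-f(z)|\le(z'-z)^\alpha$. So $f$ is admissible and $H=H_f$.
\end{proof}

\subsection{An extremal problem}

Let $f_1(x)=x$ and $f_{1/2}(x)=\sign(x)\sqrt{|x|/2}$. Each $f_\alpha$ satisfies $|f_\alpha(x)-f_\alpha(x')|\le|x-x'|^\alpha$. We show that these functions are extremal. The level-set estimate in the proof is the idea behind the Korneichuk--Stechkin lemma of approximation theory \citep{korneichuk}.

Let $(Z,Z_\lambda)$ be a standard normal pair with correlation $\lambda\in[0,1)$ and density $\phi_\lambda$. We use three classical facts.
\begin{enumerate}
\item[(a)] For Borel sets $I,J\subseteq\R$ of given Gaussian measures, $\PP(Z\in I,Z_\lambda\in J)$ is largest when both are right half-lines \citep{borell85}.
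\item[(b)] If $\PP(Z\in I)\ge\Phi(x)$, then the $\delta$-neighbourhood of $I$ has Gaussian measure at least $\Phi(x+\delta)$ \citep{borell75}.
\item[(c)] For intervals $I,J$ of given lengths, $\PP(Z\in I,Z_\lambda\in J)$ is largest when both are centred at $0$ \citep{anderson}.
\end{enumerate}

\begin{prop}\label{prop:extremal}
We have $\mathcal V_1=\mathcal V(f_1)=\frac12$ and $\mathcal V_{1/2}=\mathcal V(f_{1/2})=2\sqrt2\,c_*$.
\end{prop}

\begin{proof}
Let $H_f^\perp$ be $H_f$ minus its projection onto the affine functions in $L^2(\phi)$. Put $B(f,g)=\E[H_f^\perp(Z)H_g^\perp(Z)]$, so that $\mathcal V(f)=B(f,f)$. In terms of the coefficients in the orthonormal Hermite basis,
\begin{equation}\label{eq:B}
B(f,g)=\sum_{k\ge1}\frac{\hat f_k\hat g_k}{k+1}=\int_0^1\cov(f(Z),g(Z_\lambda))\,d\lambda .
\end{equation}
If $f$ is $1$-Lipschitz, then $\mathcal V(f)\le\frac12\var f(Z)\le\frac12$, with equality for $f_1$. From now on let $\alpha=\frac12$ and let $f$ be admissible.

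\emph{Reduction to monotone functions.} Let $f^\sharp(x)$ be the lower $\Phi(x)$-quantile of $f(Z)$. By (b), applied to $I=\{f\le f^\sharp(x)\}$, we have $f^\sharp(x+\delta)\le f^\sharp(x)+\sqrt\delta$. So $f^\sharp$ is admissible. By (a), applied to superlevel sets, and by \eqref{eq:B}, we have $\mathcal V(f)\le\mathcal V(f^\sharp)$. We may thus assume that $f$ is nondecreasing.

\emph{A unimodal weight.} Recall the identity $\partial_\lambda\PP(Z>x,Z_\lambda>x')=\phi_\lambda(x,x')$. Together with Hoeffding's covariance formula, it turns \eqref{eq:B}, for nondecreasing $f$ and $g$, into
\begin{equation}\label{eq:kernel}
B(f,g)=\int w_g\,df,\qquad w_g(x)=\int_0^1\!\!\int(1-\lambda)\phi_\lambda(x,x')\,dg(x')\,d\lambda\;\ge\;0 .
\end{equation}
In particular $w_g(x)=B(\indic_{[x,\infty)},g)=\E[(Z-x)_+H_g^\perp(Z)]$. Hence $w_g''=H_g^\perp\phi$. Since $H_g^\perp$ is orthogonal to affine functions, $w_g$ and $w_g'$ vanish at $\pm\infty$.

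The function $H_g^\perp$ is convex, so $\{w_g''<0\}$ is an interval. The derivative $w_g'$ is nonnegative to the left of this interval, decreasing on it, and nonpositive to its right. So $w_g$ is unimodal. For $a>0$ the sets $\{w_g>a\}$ are therefore nested bounded intervals. Denote their lengths by $\ell(a)$.

\emph{Comparison with ramps.} For a bounded interval $I$ let $R_I(x)=\int_{-\infty}^x\indic_I$. Let $\nu(dl)=\frac14l^{-3/2}dl$ on $(0,\infty)$, so that $\sqrt\ell=\int\min(\ell,l)\,\nu(dl)$. For each $l$ there is an interval $I$ of length $l$ that is nested with all the sets $\{w_g>a\}$. It satisfies $\int_0^\infty\min(\ell(a),l)\,da=\int_Iw_g=B(R_I,g)$. Since $df$ gives mass at most $\sqrt{\ell(a)}$ to $\{w_g>a\}$, we get
$$
B(f,g)\le\int_0^\infty\sqrt{\ell(a)}\,da\le\int\sup_{|I|=l}B(R_I,g)\,\nu(dl).
$$
Apply this first with $g=f$ and then, using the symmetry of $B$, with $g=R_I$. This gives
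$$
B(f,f)\le\iint\sup_{|I|=l,\,|J|=l'}B(R_I,R_J)\,\nu(dl)\,\nu(dl').
$$
By \eqref{eq:kernel}, $B(R_I,R_J)=\int_0^1(1-\lambda)\PP(Z\in I,Z_\lambda\in J)\,d\lambda$. By (c), the supremum is attained at centred intervals. Moreover
$$\int\indic_{[-l/2,\,l/2]}(x)\,\nu(dl)=\frac1{2\sqrt{2|x|}}=f_{1/2}'(x),$$
so the double integral equals $B(f_{1/2},f_{1/2})$.

Finally, $H_{f_{1/2}}(z)=\frac{\sqrt2}3|z|^{3/2}$ is even. From $\E|Z|^b=2^{b/2}\Gamma(\frac{b+1}2)/\sqrt\pi$ we get
$$
\mathcal V(f_{1/2})=\frac29\var|Z|^{3/2}=\frac29\cdot2\sqrt2\,\Big(\frac1{\sqrt\pi}-\frac{\Gamma(5/4)^2}\pi\Big)=2\sqrt2\,c_*. \qedhere
$$
\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
In case (i), Lemmas~\ref{lem:lip}, \ref{lem:reg} and~\ref{lem:affine} show that $X$ has a density with $\psi\in\cA(\frac12,\eta)$ and $0\le\eta\le C\rho_{ij}$. In case (ii), $\psi\in\cA(1,\eta)$ with $0\le\eta\le C\rho_*$. If $\eta=0$, then $\psi$ is affine and $X$ is Gaussian. Otherwise we apply the bound $D(X)\le C\eps^2$ of Proposition~\ref{prop:exp}.
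\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Take any sequence of matrices $\Sigma$ with $d\to\infty$ and $\rho_*>0$. Let $\alpha=\frac12$ in the CI case and $\alpha=1$ in the $\mtp$ case, and let $\eta$ be given by Lemma~\ref{lem:affine}, with $\kappa=\kappa(\rho_*)$ in the CI case. By \eqref{eq:rho}, $\eta=(1+o(1))\rho_*$ and $\eps\to0$. By Proposition~\ref{prop:exp}(ii), the supremum in question is at most
\begin{equation}\label{eq:value}
(1+o(1))\,\tfrac12\mathcal V_\alpha\,\rho_*^2\,(d/2)^{1-\alpha}.
\end{equation}
By Proposition~\ref{prop:extremal}, this is the stated value in both cases.

For the lower bound define the generator by
\begin{equation}\label{eq:extremal}
\psi'(t)=b\,\exp\big\{\rho_*f_\alpha(\log(t/n))\big\},
\end{equation}
where $b>0$ is chosen so that \eqref{eq:norm} holds. Then $\varphi$ is regular and bounded, and $\varphi$ and $\varphi'$ decay exponentially. For $\alpha=\frac12$, the distribution with this generator and scale matrix $\Sigma$ is CI, by Proposition~\ref{prop:L}(iii) and Theorem~\ref{th:char}. For $\alpha=1$, its density is twice differentiable and $t\psi''/\psi'=\rho_*$, so it is $\mtp$ by \eqref{eq:rz}. In both cases $\psi\in\cA(\alpha,\eta)$ by Lemma~\ref{lem:affine}.

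Let $\delta=\rho_*(2/d)^{\alpha/2}=(1+o(1))\,\eps\sqrt{2/d}$. Then $\psi'(t)=b\,e^{\delta f_\alpha(\zeta)}$ and $b=1+O(\rho_*d^{-\alpha})=1+o(\delta)$. So, locally uniformly in $\zeta$,
$$
h'(\zeta)=-\frac{\psi'(t)-1}{2\eps}\;t\sqrt{2/d}\;\longrightarrow\;-f_\alpha(\zeta).
$$
Since $\mathcal V(-f_\alpha)=\mathcal V_\alpha$, Proposition~\ref{prop:exp}(i) shows that these distributions attain \eqref{eq:value}.

The sequence of matrices was arbitrary, so the estimates are uniform. The last statement follows because $\rho_*$ ranges over $[0,\frac1{d-1})$, and $\rho_*=0$ forces $D(X)=0$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{ex}
For the t-distribution with $k$ degrees of freedom, the density of $Q_r$ is proportional to $(k+r^2+u^2)^{-(k+d)/2}$. So $q(r,a)=\sqrt{k+r^2}\,q_0(a)$ for an unbounded function $q_0$, and $L(\varphi)=\infty$. This recovers Proposition~4.9 of \citet{rz}.
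\end{ex}

\begin{ex}
Up to scale, the bivariate Laplace distribution has generator $\varphi(t)=\mathsf K_0(\sqrt t)$, where $\mathsf K_j$ denotes the modified Bessel function of the second kind. It is never $\mtp$ \citep{rz}. We show that it is CI if and only if $\rho_{12}\ge1/\sqrt2$.

The margins are univariate Laplace, so $A(r)\propto e^{-r}$. With $m=\sqrt{r^2+w^2}$ and $u=q(r,a)$, implicit differentiation gives
$$
\partial_rq=\frac1{\mathsf K_0(\sqrt{r^2+u^2})}\int_u^\infty\Big(\mathsf K_0(m)-\frac rm\mathsf K_1(m)\Big)dw .
$$
Since $\mathsf K_0\le\mathsf K_1$ and $m\le r+w$, the integrand is at most $\frac wm\mathsf K_1(m)=-\partial_w\mathsf K_0(m)$. It is asymptotic to this bound as $w\to\infty$. Hence $\partial_rq\le1$, and $\partial_rq\to1$ as $u\to\infty$.

The distribution is a scale mixture of normals, so $\varphi$ is log-convex and $\psi'$ is nonincreasing. By \eqref{eq:dq}, $\partial_rq\ge0$. Thus $L(\varphi)=1$, and Theorem~\ref{th:char} gives the claim.
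\end{ex}

\begin{ex}\label{ex:cis}
A vector is conditionally increasing in sequence if each $X_k$ is stochastically increasing in $(X_1,\dots,X_{k-1})$. This is weaker than CI and implies association \citep{barlow}. It does not force convergence to the Gaussian.

Let $W$ follow the equal mixture of $N(0,I_d)$ and $N(0,4I_d)$. Then $(W_1,\dots,W_k)$ has generator $\varphi_k(t)=e^{-t/2}+2^{-k}e^{-t/8}$. Here $\frac14\le\psi_k'\le1$ and $t\psi_k''(t)$ is bounded. So $L(\varphi_k)<\infty$ by Proposition~\ref{prop:L}(ii).

Put $X_1=W_1$ and $X_k=W_k+M_k(X_1+\dots+X_{k-1})$. The conditional quantiles of $X_k$ given $x=(x_1,\dots,x_{k-1})$ are $M_k\sum_jx_j\pm q_k(\|x\|,a)$. Here $q_k$ is the function $q$ for $\varphi_k$, and the norm depends only on $M_2,\dots,M_{k-1}$. These quantiles are increasing in $x$ once $M_k$ is large enough. Choosing $M_2,\dots,M_d$ in turn gives an elliptical vector $X$ that is conditionally increasing in sequence. Yet $D(X)\ge D(W_1)>0$, and $D(W_1)$ does not depend on $d$.
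\end{ex}

\section{Discussion}

Conditional monotonicity already forces a high-dimensional elliptical distribution to be nearly Gaussian, and total positivity only speeds up the convergence. The reason is that the smallest partial correlation limits how fast conditional quantiles can spread out or contract, and positive definiteness makes that correlation smaller than $1/(d-1)$. Passing from $\mtp$ to CI admits new models in low dimension, such as the bivariate Laplace distribution. For large $d$ it gives little: by Pinsker's inequality, $o(d^{3/2})$ independent observations cannot distinguish a given CI elliptical distribution from the Gaussian with the same mean and covariance.

Two questions are not settled here. We have found the exact constants for the Kullback--Leibler divergence, but only upper bounds for total variation. We also do not have a characterization of the associated elliptical distributions, which by Example~\ref{ex:cis} form a much larger class.

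\begin{thebibliography}{99}

\bibitem[Abdous et~al.(2005)]{abdous}
Abdous, B., Genest, C., and R\'emillard, B. (2005). Dependence properties of meta-elliptical distributions. In \emph{Statistical Modeling and Analysis for Complex Data Problems}, 1--15. Springer.

\bibitem[Anderson(1955)]{anderson}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

\bibitem[Ansari and Rockel(2024)]{ansari}
Ansari, J., and Rockel, M. (2024). Dependence properties of bivariate copula families. \emph{Dependence Modeling} 12. arXiv:2310.17307.

\bibitem[Barlow and Proschan(1975)]{barlow}
Barlow, R.~E., and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

\bibitem[Borell(1975)]{borell75}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

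\bibitem[Borell(1985)]{borell85}
Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1--13.

\bibitem[Fallat et~al.(2017)]{fallat}
Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N., and Zwiernik, P. (2017). Total positivity in Markov structures. \emph{Ann. Statist.} 45, 1152--1184.

\bibitem[Fang et~al.(1990)]{fang}
Fang, K.-T., Kotz, S., and Ng, K.~W. (1990). \emph{Symmetric Multivariate and Related Distributions}. Chapman and Hall.

\bibitem[Holley(1974)]{holley}
Holley, R. (1974). Remarks on the FKG inequalities. \emph{Comm. Math. Phys.} 36, 227--231.

\bibitem[Korneichuk(1991)]{korneichuk}
Korneichuk, N.~P. (1991). \emph{Exact Constants in Approximation Theory}. Cambridge University Press.

\bibitem[Lauritzen et~al.(2019)]{lauritzen}
Lauritzen, S., Uhler, C., and Zwiernik, P. (2019). Maximum likelihood estimation in Gaussian models under total positivity. \emph{Ann. Statist.} 47, 1835--1863.

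\bibitem[M\"uller and Scarsini(2001)]{muller}
M\"uller, A., and Scarsini, M. (2001). Stochastic comparison of random vectors with a common copula. \emph{Math. Oper. Res.} 26, 723--740.

\bibitem[Rossell and Zwiernik(2021)]{rz}
Rossell, D., and Zwiernik, P. (2021). Dependence in elliptical partial correlation graphs. \emph{Electron. J. Stat.} 15(2). Results are numbered as in arXiv:2004.13779.

\bibitem[Tierney(1994)]{tierney}
Tierney, L. (1994). Markov chains for exploring posterior distributions. \emph{Ann. Statist.} 22, 1701--1728.

\end{thebibliography}

\end{document}
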